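# OPTIMAL FIXED-COEFFICIENT PROJECTION SWEEPS AND THE SHARP COMPLEXITY OF BLOCK ACCELERATED CYCLIC SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the speed of a sweep through $m$ consistent convex constraints depends on $m$. Under a linear error bound with constant $\kappa$, the block accelerated cyclic subgradient method with $p$ blocks of size $\ell$ and a fixed relaxation parameter needs $\Theta((p+\ell)\kappa^2)$ sweeps per digit in the worst case, for large $\kappa$. Dyadically nested blocks need only $O(\kappa^2\log^2m)$ sweeps. We then optimize over all Fejér monotone sweeps that use each metric projection once and whose coefficients depend only on $m$. The best constant in the one-sweep residual estimate is exactly the squared norm of triangular truncation. The best worst-case convergence factor is $1-(1+o(1))\pi^2/(\kappa\ln m)^2$, as first $\kappa$ and then $m$ tend to infinity. Data-dependent extrapolation after every constraint removes the logarithm. For consistent linear systems, the nested sweep gives a deterministic, parameter-free preconditioner whose condition number is at most $O(\log^2m)$ times that of the best diagonal row scaling.

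**Keywords.** Convex feasibility problem; Cyclic subgradient projections method; Block iterative methods; Triangular truncation; Superiorization.

## 1. INTRODUCTION

Let $g_1,\dots,g_m:\mathbb R^n\to[0,\infty)$ be convex, put $C_i=\{x\mid g_i(x)=0\}$, and suppose that $C=\bigcap_iC_i\ne\emptyset$. The convex feasibility problem asks for a point of $C$. In tomography and treatment planning $m$ is very large, and the problem is commonly solved by repeating a *sweep*, in which every constraint is visited once. We assume that each $g_i$ is Lipschitz and, after a scaling that does not affect the methods below, $1$-Lipschitz. The residual is $r(x)=\max_ig_i(x)$. We call the problem *$\kappa$-regular* if

$$d(x,C)\le\kappa\,r(x)\quad\text{for all }x\in\mathbb R^n. \tag{1.1}$$

Many sweeps have been proposed, including cyclic subgradient projections (CSP) [8] and simultaneous, block iterative and string averaging methods. The bounds known to us for these structures under (1.1) require at least the order of $m\kappa^2$ sweeps per digit, see [3, 4, 14]. The factor $m$ disappears if one searches for the most violated constraint and discards the others [14].

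Nikazad and Abbasi [17] added De Pierro's extrapolation to the end of a CSP sweep, which gives the accelerated method ACSP. Such a step need not improve the rate [5]. Abbasi and Nikazad [1] extrapolate after each of $p$ blocks instead. They prove convergence under summable perturbations and often observe a gain from blocking, but they give no rate.

In this paper, we explain what blocking gains and determine how far this kind of gain can be taken. The results are as follows.

- Block ACSP replaces the product $m=p\ell$ by the sum $p+\ell$. For a fixed relaxation parameter this order is sharp (Theorems 2.1 and 3.2). Thus ACSP and CSP have worst-case order $m$, whereas $\sqrt m$ blocks give $\sqrt m$.
- Extrapolation after every constraint replaces $m$ by $2$ (Theorem 2.2).
- Nested blocks with fixed coefficients give $(1+\lceil\log_2m\rceil)^2$, for all weightings of the constraints simultaneously (Theorem 2.3). On consistent linear systems this one sweep competes with the best diagonal row scaling (Theorem 3.1).
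- For metric projections, the optimal constant among all fixed-coefficient sweeps is the squared norm of triangular truncation, which is asymptotic to $\pi^{-2}\ln^2m$. The same quantity governs the best convergence factor of the Fejér monotone sweeps in this class. The lower bounds hold already for lines in the plane (Theorem 2.4).

Triangular truncation was used by Oswald and Zhou [19] to bound the rate of Kaczmarz's method in terms of a given scaling of the matrix. Sun and Ye [22] showed that cyclic order can lose polynomial factors in $m$. Those papers analyze particular methods, while we optimize over a class. Our description of the class is in the spirit of frugal resolvent splittings [15, 20]. Nested compositions are among the pattern structures of [18], and our estimate for them uses the dyadic decomposition of Rademacher and Menshov. Repeated aggregation of half-spaces, as in Theorem 2.2, also occurs in the methods of Haugazeau [11] and Chubanov [9].

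**1.1. Organization.** Subsection 1.2 defines the sweep constant and collects three tools. Section 2 contains the upper bounds and ends with the optimality theorem. Section 3 treats linear systems and gives worst-case examples for block ACSP.

**1.2. Preliminaries.** The subgradient projection is $\Pi_iy=y-g_i(y)\xi/\|\xi\|^2$ with any $\xi\in\partial g_i(y)$, and $\Pi_iy=y$ if $g_i(y)=0$. For $g_i=d(\cdot,C_i)$ it is the metric projection $P_{C_i}$. Whenever we speak of metric projections, this choice of $g_i$ is understood. For $x^*\in C$ and all $x,y$,

$$\|\Pi_iy-x^*\|^2\le\|y-x^*\|^2-\|\Pi_iy-y\|^2,\qquad g_i(x)\le\|y-x\|+\|\Pi_iy-y\|. \tag{1.2}$$

The first inequality is standard [4]. The second follows from $g_i(y)=\langle\xi,y-\Pi_iy\rangle$ and the Lipschitz property.

The following is a quantitative counterpart of the $\Phi$-class condition used in [1].

**Definition 1.1.** An operator $U$ has *sweep constant* $K>0$ if

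$$r(x)^2\le K\left(\|x-x^*\|^2-\|Ux-x^*\|^2\right)\quad\text{for all }x\in\mathbb R^n,\ x^*\in C. \tag{1.3}$$

This constant controls the plain and the superiorized iteration.

**Proposition 1.1.** *Let $U$ have sweep constant $K$. Let $\hat x^k=x^k+\beta_kv^k$ and $x^{k+1}=U\hat x^k$, where $B=\sum_k\|\beta_kv^k\|<\infty$. Then $x^k$ converges to a point of $C$, and*

$$\sum_{k\ge0}r(\hat x^k)^2\le K\,(d(x^0,C)+B)^2 .$$

*If (1.1) holds, then $d(x^{k+1},C)^2\le(1-1/(K\kappa^2))\,d(\hat x^k,C)^2$.*

*Proof.* Fix $x^*\in C$ and put $t_k=\sum_{j\ge k}\|\beta_jv^j\|$ and $a_k=\|x^k-x^*\|+t_k$. Then

$$a_k^2-a_{k+1}^2\ge(\|\hat x^k-x^*\|+t_{k+1})^2-(\|x^{k+1}-x^*\|+t_{k+1})^2\ge r(\hat x^k)^2/K .$$

Summation with $x^*=P_Cx^0$ gives the first estimate. The sequence is bounded and therefore has a cluster point in $C$. Since $\|x^k-x^*\|$ converges for every $x^*\in C$, this cluster point is the limit. For the last claim, use (1.3) with $x^*=P_C\hat x^k$. □

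The next lemma is the known mechanism of De Pierro's step, see [7, 17].

**Lemma 1.1.** *Let $y^0,\dots,y^\ell$ satisfy $\|y^i-x^*\|^2\le\|y^{i-1}-x^*\|^2-\|y^i-y^{i-1}\|^2$ for $1\le i\le\ell$. Put*

$$v=y^0-y^\ell,\qquad\tilde\beta=\sum_{i=1}^\ell\|y^i-y^{i-1}\|^2,\qquad w(y^0,\dots,y^\ell)=\frac{\|v\|^2+\tilde\beta}{2\|v\|^2}\,v,$$

*with $w=0$ if $v=0$. Then $\|w\|^2\ge\tilde\beta$ and, for $0<\lambda<1$,*

$$\|y^0-2\lambda w-x^*\|^2\le\|y^0-x^*\|^2-4\lambda(1-\lambda)\|w\|^2. \tag{1.4}$$

*Proof.* Adding the hypotheses gives $2\langle v,y^0-x^*\rangle\ge\|v\|^2+\tilde\beta$. If $v=0$, then $\tilde\beta=0$. Otherwise $\langle w,y^0-x^*\rangle\ge\|w\|^2$, which gives (1.4), and $\|w\|=(\|v\|^2+\tilde\beta)/(2\|v\|)\ge\tilde\beta^{1/2}$. □

Write $[j\le i]$ for $1$ if $j\le i$ and $0$ otherwise, and similarly for other conditions. Define

$$\gamma_m=\min\Big\{\max_i\|f_i\|\ \Big|\ \|s_j\|\le1,\ \langle f_i,s_j\rangle=[j\le i],\ 1\le i,j\le m\Big\}, \tag{1.5}$$

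where the vectors lie in any Euclidean space. This is the Schur multiplier norm of the triangular matrix of ones, that is, the norm of triangular truncation on $m\times m$ matrices with the spectral norm. It is known that $\gamma_m=\pi^{-1}\ln m+O(1)$ [2, 16]. We need the following form of this fact. The factorization in (i) is well known, see, e.g., [10].

**Lemma 1.2.** (i) *There are vectors admissible in (1.5) with $\|f_i\|\le\bar\gamma_m:=1+(1+\ln m)/\pi$ and $\|f_i-f_j\|\le\sqrt2\,\bar\gamma_m$.*

(ii) *There is an absolute constant $c_0>0$ with the following property. Suppose that, for $1\le i,j\le q$,*

$$\langle f_i,s_j\rangle=[j\le i]+a_i+b_j+\alpha_i\tau_j,\qquad\|f_i\|\le F,\quad\|s_j\|,|\alpha_i|,|\tau_j|\le1,$$

*where the real numbers $a_i,b_j$ are arbitrary. Then $F\ge\pi^{-1}\ln q-c_0$.*

*Proof.* (i) Let $\theta_k=4^{-k}\binom{2k}{k}$ be the Taylor coefficients of $(1-t)^{-1/2}$, with $\theta_k=0$ for $k<0$. Squaring the series gives $\sum_l\theta_{i-l}\theta_{l-j}=[j\le i]$. Wallis' inequality $\theta_k^2\le1/(\pi k)$ gives $\sum_{k<m}\theta_k^2\le\bar\gamma_m$. Take

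$$f_i=\bar\gamma_m^{1/2}(\theta_{i-l})_{l=1}^m,\qquad s_j=\bar\gamma_m^{-1/2}(\theta_{l-j})_{l=1}^m .$$

The bound on the differences holds because $\langle f_i,f_j\rangle\ge0$.

(ii) Let $Z_{ij}=q^{-1}\cot(\pi(i-j)/q)$ for $i\ne j$, and $Z_{ii}=0$. This skew-symmetric circulant matrix has zero row and column sums. Its eigenvalues are given by the classical identity

$$\sum_{k=1}^{q-1}\cot(\pi k/q)\sin(2\pi kl/q)=q-2l,\qquad 1\le l<q,$$

so $\|Z\|\le1$. Multiplying the hypothesis by $Z_{ij}$ and summing gives $\sum_{i>j}Z_{ij}\le qF+q$. On the other hand, $\cot t=1/t+O(1)$ on $(0,\pi/2]$, and hence

$$\sum_{i>j}Z_{ij}=\sum_{1\le k<q/2}\Big(1-\frac{2k}q\Big)\cot\frac{\pi k}q=\frac q\pi\ln q+O(q).\qquad\square$$

## 2. MAIN RESULTS

We begin with the method of [1]. Split the constraints into $p$ blocks of at most $\ell$ elements, and fix $\lambda\in(0,1)$. Starting at $x$, apply the subgradient projections of block $j$ in succession, and let $w_j(x)$ be the vector of Lemma 1.1 for the resulting points. Formulas (2.1)–(2.4) of [1] then read $T_jx=x-2\lambda w_j(x)$. The block ACSP sweep is

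$$U=P_QT_p\cdots P_QT_1, \tag{2.1}$$

where $Q$ is closed and convex and meets $C$. For this method, $C$ is replaced by $C\cap Q$ and $r$ by $\max\{r,d(\cdot,Q)\}$.

**Theorem 2.1.** *The operator (2.1) has sweep constant*

$$K=\frac1{1-\lambda}\Big(p+\frac{\ell}{4\lambda}\Big).$$

*Proof.* In the sweep from $x$, let $-2\lambda w_j$ and $q_j$ be the displacements made by $T_j$ and by the following $P_Q$. By (1.4) and the corresponding property of $P_Q$,

$$D:=\|x-x^*\|^2-\|Ux-x^*\|^2\ge\sum_{j=1}^p\left(4\lambda(1-\lambda)\|w_j\|^2+\|q_j\|^2\right).$$

The subgradient steps inside block $j$ have total length at most $(\ell\tilde\beta)^{1/2}\le\sqrt\ell\,\|w_j\|$. If constraint $i$ belongs to that block, (1.2) therefore gives

$$g_i(x)\le\sum_{k<j}\left(2\lambda\|w_k\|+\|q_k\|\right)+\sqrt\ell\,\|w_j\| .$$

By the Cauchy–Schwarz inequality,

$$g_i(x)^2\le\Big((j-1)\Big(\frac{\lambda}{1-\lambda}+1\Big)+\frac\ell{4\lambda(1-\lambda)}\Big)D\le KD .$$

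In the same way, $d(x,Q)^2\le(2\lambda\|w_1\|+\|q_1\|)^2\le D/(1-\lambda)$. □

The proof shows why blocking helps: a completed block counts as one step, whatever its size. This suggests treating everything already visited as one block. For a given $x$, put

$$y_1=x,\qquad y_{i+1}=x-w(x,\,y_i,\,\Pi_iy_i)\quad(i=1,\dots,m),\qquad Vx=y_{m+1}. \tag{2.2}$$

**Theorem 2.2.** *The operator $V$ has sweep constant $2$.*

*Proof.* By induction, (1.2) and Lemma 1.1 with $\lambda=1/2$, we have $\|y_i-x^*\|^2\le\|x-x^*\|^2-\|y_i-x\|^2$ and

$$\|y_{i+1}-x\|^2\ge\|y_i-x\|^2+\|\Pi_iy_i-y_i\|^2 .$$

Hence (1.2) gives

$$g_i(x)^2\le2\|y_{i+1}-x\|^2\le2\|Vx-x\|^2\le2\left(\|x-x^*\|^2-\|Vx-x^*\|^2\right).\qquad\square$$

The coefficients in (2.1) and (2.2) depend on the data, so these operators are nonlinear even for linear equations. Sweeps with fixed coefficients are affine on linear systems and can serve as preconditioners. We now construct such a sweep.

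Let $L=\lceil\log_2m\rceil$, and add zero constraints until there are $2^L$ of them. The blocks of level $t$ are the sets $\{(k-1)2^t+1,\dots,k2^t\}$. Put $N_{\{i\}}=\Pi_i$. For a block $B$ of level $t\ge1$ with first half $B'$ and second half $B''$, put

$$N_B=\frac1{t+1}\,I+\frac t{t+1}\,N_{B''}N_{B'}. \tag{2.3}$$

The *nested sweep* $N$ is the operator of level $L$. It uses each $\Pi_i$ once, performs $O(m)$ further vector operations, and stores $O(\log m)$ vectors.

**Theorem 2.3.** *The nested sweep has sweep constant $(L+1)^2$. More generally, suppose that $|g_i(x)-g_i(y)|\le\|A_i(x-y)\|$ for matrices $A_i$ and all $x,y$. Then, for all weights $\omega_i\ge0$ with $\sum_i\omega_iA_i^TA_i\preceq I$, all $x$ and all $x^*\in C$,*

$$\sum_i\omega_i\,g_i(x)^2\le(L+1)^2\left(\|x-x^*\|^2-\|Nx-x^*\|^2\right). \tag{2.4}$$

*Proof.* During the evaluation of $Nx$, each $N_B$ is called once, at a point $x_B$. Put $v_B=N_Bx_B-x_B$ and $D_B=\|x_B-x^*\|^2-\|N_Bx_B-x^*\|^2$. At level $0$ we have $D_B\ge\|v_B\|^2$. At level $t\ge1$, the formula for the squared norm of a convex combination gives

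$$(t+1)D_B=t\,(D_{B'}+D_{B''})+\frac{t+1}t\|v_B\|^2. \tag{2.5}$$

By induction,

$$\sum_B\|v_B\|^2\le(L+1)\left(\|x-x^*\|^2-\|Nx-x^*\|^2\right), \tag{2.6}$$

where the sum runs over the blocks of all levels.

Let $y=x_{\{i\}}$. Since $x_{B'}=x_B$ and $x_{B''}=x_B+v_{B'}$, the vector $y-x$ is the sum of $v_{B'}$ over the at most $L$ blocks $B$ with $i\in B''$. Moreover,

$$g_i(y)=\langle\xi,-v_{\{i\}}\rangle\le g_i(y-v_{\{i\}})-g_i(y)\le\|A_iv_{\{i\}}\| .$$

Thus $g_i(x)$ is bounded by a sum of at most $L+1$ terms $\|A_iv_B\|$ with distinct $B$, and so $g_i(x)^2\le(L+1)\sum_B\|A_iv_B\|^2$. Multiply by $\omega_i$, sum over $i$ and use (2.6) to obtain (2.4). Taking $A_i=I$ and one weight equal to $1$ gives the sweep constant. □

To see whether the squared logarithm is necessary, we consider all sweeps with fixed coefficients.

**Definition 2.1.** A *fixed-coefficient sweep* is given by real numbers $h_{ij}$ ($j<i$) and $\rho_j$, independent of the problem, through

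$$y_i=x+\sum_{j<i}h_{ij}(z_j-x),\qquad z_i=P_{C_i}y_i,\qquad Ux=x+\sum_{j=1}^m\rho_j(z_j-x). \tag{2.7}$$

It is *Fejér monotone* if $\|Ux-x^*\|\le\|x-x^*\|$ for every problem, every $x$ and every $x^*\in C$. It is *nondegenerate* if $\sigma:=\sum_j\rho_j\ne0$.

Up to the numbering of the sets, (2.7) describes every procedure that calls each projection once and otherwise forms fixed affine combinations. It includes relaxed cyclic and simultaneous projections, string averaging and block iterative sweeps with disjoint strings or blocks, and (2.3). A degenerate sweep is of no use, because it is the identity when all the sets are the same line.

Let $H=(h_{ij})$, a strictly lower triangular matrix. Define $c\in\mathbb R^m$, a lower triangular matrix $R$ and a quadratic form $E$ on $\mathbb R^m$ by

$$(I-H)^Tc=\rho,\qquad R=\operatorname{diag}(c)(I-H),\qquad E(\zeta)=2\zeta^TR\zeta-(\rho^T\zeta)^2 .$$

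The column sums of $R$ are the numbers $\rho_j$. Let $\mathbf 1^j\in\mathbb R^m$ be the indicator vector of $\{j,\dots,m\}$, and put $\tau_j=\rho^T\mathbf 1^j$.

**Lemma 2.1.** (i) *Let $\zeta^a\in\mathbb R^m$ consist of the $a$-th coordinates of $z_1-x,\dots,z_m-x$. Then*

$$\|x-x^*\|^2-\|Ux-x^*\|^2=\sum_{a=1}^nE(\zeta^a)+2\sum_{i=1}^mc_i\langle z_i-y_i,x^*-z_i\rangle. \tag{2.8}$$

(ii) *$E(\mathbf 1^j)\le1$ for every $j$.*

(iii) *For any vectors $f_i,s_j$ admissible in (1.5), there is a nondegenerate Fejér monotone sweep with all $c_i>0$ such that*

$$\zeta_i^2\le\|f_i\|^2E(\zeta),\qquad(\zeta_i-\zeta_j)^2\le\|f_i-f_j\|^2E(\zeta)\qquad(\zeta\in\mathbb R^m). \tag{2.9}$$

*Proof.* (i) We have $c_i(z_i-y_i)=\sum_jR_{ij}(z_j-x)$, and therefore $Ux-x=\sum_ic_i(z_i-y_i)$. The left side of (2.8) equals

$$2\sum_ic_i\langle z_i-y_i,x^*-x\rangle-\Big\|\sum_j\rho_j(z_j-x)\Big\|^2 .$$

Now write $x^*-x=(x^*-z_i)+(z_i-x)$.

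(ii) Since $R$ is lower triangular, $(\mathbf 1^j)^TR\mathbf 1^j$ is the sum of all entries in columns $j,\dots,m$, which is $\tau_j$. Hence $E(\mathbf 1^j)=2\tau_j-\tau_j^2\le1$.

(iii) By adding a coordinate in which all $f_i$ vanish, we may assume that $\|s_j\|=1$. Put $s_{m+1}=0$ and $u_j=s_j-s_{j+1}$. Then $\langle f_i,u_j\rangle=[i=j]$, and in particular $u_j\ne0$. Let $\rho=(0,\dots,0,1)^T$, and let $R$ be the lower triangular matrix with

$$R+R^T=(\langle u_i,u_j\rangle)_{i,j}+\rho\rho^T .$$

The entries in columns $j,\dots,m$ of $R$ add up to $(\mathbf 1^j)^TR\mathbf 1^j=(\|s_j\|^2+1)/2=1$ for every $j$. So the column sums of $R$ are the numbers $\rho_j$. Consequently $R$ is the matrix of the sweep with $h_{ij}=-R_{ij}/R_{ii}$, and $c_i=R_{ii}>0$.

For this sweep, $E(\zeta)=\|\sum_j\zeta_ju_j\|^2$ and $\zeta_i=\langle f_i,\sum_j\zeta_ju_j\rangle$, which gives (2.9). Since $\langle z_i-y_i,x^*-z_i\rangle\ge0$ for metric projections, (2.8) shows that the sweep is Fejér monotone. □

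The form $E$ can be observed on nearly parallel lines. Write $\operatorname{osc}\zeta=\max_i\zeta_i-\min_i\zeta_i$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

**Lemma 2.2.** *Fix a sweep (2.7) and $\zeta\in\mathbb R^m$. Let $C_i\subset\mathbb R^2$ be the line spanned by $(\sin\delta\zeta_i,\cos\delta\zeta_i)$. As $\delta\downarrow0$,*

$$Ue_2=e_2+\delta(\rho^T\zeta)e_1+O(\delta^2),\qquad1-\|Ue_2\|^2=\delta^2E(\zeta)+O(\delta^3). \tag{2.10}$$

*Suppose also that $\sigma\ne0$, $\rho^T\zeta=0$ and $\zeta\ne0$. Then, for small $\delta$, we have $C=\{0\}$, the least constant in (1.1) is $\kappa=1/\sin(\frac\delta2\operatorname{osc}\zeta)$, and the matrix $U$ has a real eigenvalue*

$$\nu=1-\frac{2E(\zeta)}{(\operatorname{osc}\zeta)^2\kappa^2}+O(\kappa^{-3}). \tag{2.11}$$

*Proof.* Take $x=e_2$. By induction on $i$, the point $y_i$ has coordinates $O(\delta)$ and $1+O(\delta^2)$, and $z_i=e_2+\delta\zeta_ie_1+O(\delta^2)$. For subspaces and $x^*=0$, the last sum in (2.8) vanishes. This proves (2.10).

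Under the further assumptions $\zeta$ is not constant. Every line through the origin makes an angle of at least $\frac\delta2\operatorname{osc}\zeta$ with one of the two extreme lines, and their bisector makes at most this angle with every $C_i$. This gives $\kappa$.

The matrix $U$ is analytic in $\delta$ and equals $\operatorname{diag}(1-\sigma,1)$ at $\delta=0$. It therefore has a simple real eigenvalue $\nu\to1$, and $U_{21}=O(\delta)$. By (2.10), $U_{12}=O(\delta^2)$ and $U_{22}=1-\delta^2E(\zeta)/2+O(\delta^3)$. The characteristic equation gives

$$\nu-U_{22}=\frac{U_{12}U_{21}}{\nu-U_{11}}=O(\delta^3),$$

and (2.11) follows. □

We can now prove the main theorem.

**Theorem 2.4.** *Consider fixed-coefficient sweeps of metric projections onto $m$ closed convex sets with a common point.*

(a) *The smallest sweep constant that such a sweep can have on all problems is exactly $\gamma_m^2$.*

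(b) *There is a nondegenerate Fejér monotone sweep that satisfies, for every $\kappa$ and every $\kappa$-regular problem,*

$$d(Ux,C)\le\Big(1-\frac{\pi^2}{(\kappa+\sqrt2)^2(\ln m+1+\pi)^2}\Big)\,d(x,C)\quad\text{for all }x .$$

(c) *There are absolute constants $c_1,m_0$ with the following property. Fix $m\ge m_0$ and a nondegenerate Fejér monotone sweep. For every sufficiently large $\kappa$, there are a $\kappa$-regular problem of $m$ lines in $\mathbb R^2$ and a point $x\notin C$ such that*

$$d(U^kx,C)\ge\Big(1-\frac{\pi^2}{\kappa^2(\ln m-\ln\ln m-c_1)^2}\Big)^kd(x,C)\quad\text{for all }k .$$

*Proof.* (a) Apply Lemma 2.1(iii) to optimal vectors in (1.5). By (2.9) and (2.8),

$$d(x,C_i)^2\le\|z_i-x\|^2\le\gamma_m^2\sum_aE(\zeta^a)\le\gamma_m^2\left(\|x-x^*\|^2-\|Ux-x^*\|^2\right).$$

Conversely, let a sweep have constant $K$ on all problems. For the lines of Lemma 2.2, $d(e_2,C_i)=|\sin\delta\zeta_i|$. Letting $\delta\to0$ in (1.3) and using (2.10), we obtain $\zeta_i^2\le KE(\zeta)$ for all $i$ and $\zeta$. Thus $E(\zeta)=\|\sum_j\zeta_ju_j\|^2$ for a basis $u_1,\dots,u_m$ of $\mathbb R^m$ whose dual basis satisfies $\|f_i\|^2\le K$. Put $s_j=\sum_{l\ge j}u_l$. Then $\langle f_i,s_j\rangle=[j\le i]$, and $\|s_j\|\le1$ by Lemma 2.1(ii). Hence $K\ge\gamma_m^2$.

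(b) Apply Lemma 2.1(iii) to the vectors of Lemma 1.2(i), and put $D=\sum_aE(\zeta^a)$. Let $\bar z$ and $\varrho$ be the center and radius of the smallest ball containing $z_1,\dots,z_m$. The center is a convex combination $\sum_i\omega_iz_i$ of points on the boundary of the ball, so $\varrho^2=\sum_i\omega_i\|z_i-\bar z\|^2$. The variance of a real random variable is at most a quarter of its squared range. Applying this to each coordinate and using (2.9), we get

$$\varrho^2\le\tfrac14\sum_a(\operatorname{osc}\zeta^a)^2\le\tfrac12\bar\gamma_m^2D .$$

Also $r(\bar z)\le\varrho$ and $\|\bar z-x\|\le\max_i\|z_i-x\|\le\bar\gamma_m\sqrt D$. Hence (1.1), used at $\bar z$, gives

$$d(x,C)\le\bar\gamma_m\sqrt D\,(1+\kappa/\sqrt2).$$

By (2.8) with $x^*=P_Cx$,

$$d(Ux,C)^2\le d(x,C)^2-D\le\Big(1-\frac2{\bar\gamma_m^2(\kappa+\sqrt2)^2}\Big)d(x,C)^2 .$$

The claim follows from $\sqrt{1-2t}\le1-t$ and $\pi\bar\gamma_m=\ln m+1+\pi$.

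(c) Put $c_1=\pi c_0+1$ and $F=(\ln m-\ln\ln m-c_1)/\pi$. Choose $m_0\ge3$ so that $F>0$ and $\sqrt2F+1\le\ln m$ for $m\ge m_0$. Let $Y=\{\zeta\mid\rho^T\zeta=0\}$. It suffices to find $\zeta\in Y$ with

$$2F^2E(\zeta)<(\operatorname{osc}\zeta)^2. \tag{2.12}$$

Indeed, (2.11) then gives $\nu\ge1-1/(F\kappa)^2$ for all large $\kappa$, and we take for $x$ an eigenvector.

Suppose that no $\zeta\in Y$ satisfies (2.12). Fejér monotonicity and (2.10) show that $E\ge0$ on $\mathbb R^m$. So $E(\zeta)=\|G\zeta\|^2$ for a matrix $G$, and $\operatorname{osc}\zeta\le\sqrt2F\|G\zeta\|$ on $Y$. Hence there are vectors $f_i\in GY$ with

$$\langle f_i,G\zeta\rangle=\zeta_i-\zeta_1\quad(\zeta\in Y),\qquad f_1=0,\qquad\|f_i-f_j\|\le\sqrt2F .$$

The linear form $\langle f_i,G\zeta\rangle-\zeta_i+\zeta_1$ vanishes on $Y$, so it equals $\alpha_i\rho^T\zeta$ for some $\alpha_i$. Put $s_j=G\mathbf 1^j$. Then $\|s_j\|\le1$ by Lemma 2.1(ii), and

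$$\langle f_i,s_j\rangle=[j\le i]-[j=1]+\alpha_i\tau_j. \tag{2.13}$$

In particular, $|\alpha_i\tau_j|\le\sqrt2F+1\le\ln m$ for all $i,j$. We can therefore write $\alpha_i\tau_j=\alpha_i'\tau_j'$ with $|\alpha_i'|\le1$ and $|\tau_j'|\le\ln m$. By the pigeonhole principle, there are a number $\tau$ and a set $J$ of at least $m/\lceil\ln m\rceil$ indices such that $|\tau_j'-\tau|\le1$ for $j\in J$.

By Jung's theorem, a subset of a Euclidean space with diameter at most $\sqrt2F$ lies in a ball of radius $F$. Let $f_0$ be the center of such a ball for the $f_i$. For $i,j\in J$, (2.13) becomes

$$\langle f_i-f_0,s_j\rangle=[j\le i]+\alpha_i'\tau-\big([j=1]+\langle f_0,s_j\rangle\big)+\alpha_i'(\tau_j'-\tau).$$

Lemma 1.2(ii), applied to $J$ in its natural order, gives

$$F\ge\frac{\ln|J|}\pi-c_0\ge\frac{\ln m-\ln\ln m-\ln2}\pi-c_0>F .$$

This contradiction proves (2.12). □

**Remark 2.1.** For $m=2$ we have $\gamma_2^2=4/3$, and the construction gives the optimal sweep $P_{C_2}\circ\frac12(I+P_{C_1})$. In general, direct evaluation of the sweeps in (a) and (b) takes $O(m^2)$ vector operations. The nested sweep (2.3) is optimal up to an absolute factor and takes $O(m)$. By Theorem 2.2 and part (c), for large $m$ the worst-case rate of (2.2) cannot be matched by any Fejér monotone sweep with fixed coefficients.

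## 3. LINEAR SYSTEMS AND WORST-CASE EXAMPLES

In this section, we apply the nested sweep to linear equations and show that Theorem 2.1 is sharp.

**3.1. Linear systems.** Let $Ax=b$ be consistent, with rows $a_i$ scaled to unit length, and let $g_i(x)=|\langle a_i,x\rangle-b_i|$. Then $\Pi_i$ is a Kaczmarz step. Simultaneous reconstruction methods such as Landweber's, Cimmino's and component averaging have the form $x\mapsto x+A^TW(b-Ax)$ with a positive diagonal matrix $W$. The best rate in this family is governed by

$$\chi(A)=\inf_W\frac{\lambda_{\max}(A^TWA)}{\lambda_{\min}^+(A^TWA)},$$

where $\lambda^+_{\min}$ is the smallest positive eigenvalue. Let $M$ be the linear part of the nested sweep $N$, and let $\widetilde N$ be the sweep obtained by exchanging $B'$ and $B''$ throughout (2.3).

**Theorem 3.1.** *For every consistent system and every order of its rows, the following statements hold.*

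(i) *One nested sweep costs $O((L+1)\operatorname{nnz}A)$ operations, where $\operatorname{nnz}A$ is the number of nonzero entries, and*

$$d(Nx,C)^2\le\Big(1-\frac1{(L+1)^2\chi(A)}\Big)d(x,C)^2 .$$

(ii) *The equation $x=\widetilde NNx$ is equivalent to $Ax=b$. Its matrix $I-M^TM$ is positive definite on the range of $A^T$, with condition number at most $(L+1)^2\chi(A)$. Conjugate gradients therefore reduce the error, in the energy norm of this matrix, by a factor $\varepsilon\in(0,1)$ within $O((L+1)\sqrt{\chi(A)}\,\ln(2/\varepsilon))$ sweeps.*

(iii) *If $b$ is replaced by arbitrary noisy data $b+\eta$, then $N^kx$ changes by at most $\sqrt{k/(L+1)}\,\|\eta\|$.*

*Proof.* The displacement $v_B$ is supported in the union of the supports of the rows in $B$. If displacements are stored as sparse lists, each level of (2.3) costs $O(\operatorname{nnz}A)$ operations.

Both $M$ and $M^T$ fix the null space of $A$ pointwise and preserve its orthogonal complement. By (2.4) with $A_i=a_i^T$,

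$$\frac{A^TWA}{(L+1)^2\lambda_{\max}(A^TWA)}\preceq I-M^TM\preceq I\quad\text{for every positive diagonal }W .$$

This proves (i) and the bound on the condition number. Transposing (2.3) shows that $\widetilde N$ has linear part $M^T$. Hence $x-\widetilde NNx=(I-M^TM)(x-x^*)$ for $x^*\in C$, and the standard estimate for conjugate gradients completes (ii).

The sweep is jointly linear in $x$ and $b$. So the change in (iii) is obtained by applying, $k$ times and starting from $0$, the nested sweep with right side $\eta$. Its $i$-th Kaczmarz step increases the squared norm by at most $\eta_i^2$. Identity (2.5) holds for any reference point, in particular for $0$. It shows that a sweep increases the squared norm by at most $\|\eta\|^2/(L+1)$. □

**Remark 3.1.** The use of conjugate gradients on a forward and backward sweep is due to Björck and Elfving [6]. The new feature is the comparison with all scalings at once. Normalizing the rows is in general only guaranteed to come within a factor $m$ of $\chi(A)$ [23], and nearly optimal scalings are computed in [13] by semidefinite programming. The nested sweep computes no scaling, and unlike randomized Kaczmarz methods [21] it keeps the given order of the rows.

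For the lines in Lemma 2.2, concentrating equal weights on the two extreme lines gives $\chi(A)\le\kappa^2$. By Theorem 2.4(c), no Fejér monotone fixed-coefficient sweep can improve the order $\log^2m$ in (i).

**3.2. Worst-case examples for block ACSP.** The second example below uses the zigzag orbit of a relaxed line search on a quadratic, compare [12, Theorem 3.1].

**Theorem 3.2.** *Fix $\lambda\in(0,1)$. There is a constant $c_\lambda$ with the following property. Let $m=p\ell\ge3$ and $Q=\mathbb R^2$. For every sufficiently large $\kappa$, there are a $\kappa$-regular problem, in which each $g_i$ is the distance to a subspace of $\mathbb R^2$, and a point $x\notin C$ such that the sweep (2.1) with $p$ blocks of size $\ell$ satisfies*

$$d(U^kx,C)\ge\Big(1-\frac{c_\lambda}{(p+\ell)\kappa^2}\Big)^kd(x,C)\quad\text{for all }k .$$

*Proof.* Suppose first that $p\ge\ell$, so $p\ge2$. Let block $j$ consist of $\ell$ copies of the $j$-th line of Lemma 2.2, where

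$$\zeta_j=t_{j-1}+\frac{t_j-t_{j-1}}{2\lambda},\qquad t_j=\min\{j,p-j\}.$$

Then $T_j$ is the projection onto that line with relaxation $2\lambda$. Thus $U$ is a fixed-coefficient sweep on $p$ lines, with $\sigma=1-(1-2\lambda)^p\ne0$.

Starting at $e_2$, the point after $j$ blocks is $e_2+\delta t_je_1+O(\delta^2)$. Each step decreases the squared norm by $a=(1-\lambda)/\lambda$ times its squared length. Comparison with (2.10) gives $\rho^T\zeta=t_p=0$ and $E(\zeta)\le ap$. Moreover,

$$\operatorname{osc}\zeta\ge\zeta_{\lfloor p/2\rfloor}-\zeta_p=\lfloor p/2\rfloor-1+a\ge\min\{1,a\}\,p/3 .$$

Since $p\ge(p+\ell)/2$, the claim follows from (2.11).

Now suppose that $\ell>p$, so $\ell\ge3$. Put $h=\lfloor(\ell-1)/2\rfloor\ge\ell/4$. Let the first block consist of the lines at angles $\delta\min\{i-1,\ell-i\}$ from $e_2$, for $i=1,\dots,\ell$. Let all other sets be $\mathbb R^2$, so that $U=T_1$. As in Lemma 2.2, $\kappa=1/\sin(h\delta/2)$.

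The product of the $\ell$ projections is $(\cos\delta)^{2h}e_2e_2^T$. Hence the vector $v$ of Lemma 1.1 is $\Lambda x$, where

$$\Lambda=\operatorname{diag}(1,\mu),\qquad\mu=1-(\cos\delta)^{2h}=\frac4{h\kappa^2}+O(\kappa^{-4}).$$

For subspaces, $\|v\|^2+\tilde\beta=2\langle v,x\rangle$. Therefore

$$Ux=x-2\lambda\,\psi(x)\,\Lambda x,\qquad\psi(x)=\frac{x_1^2+\mu x_2^2}{x_1^2+\mu^2x_2^2}.$$

The function $\psi$ takes every value in $[1,1/\mu]$. For small $\mu$, we can choose $x$ with $\psi(x)=1/(\lambda(1+\mu))$. Then

$$Ux=\frac{1-\mu}{1+\mu}(-x_1,x_2),\qquad\psi(Ux)=\psi(x).$$

It follows that $\|U^kx\|\ge(1-2\mu)^k\|x\|$ for all $k$. Since $h\ge(p+\ell)/8$, the proof is complete. □

The choice $p=1$ covers ACSP, and the choice $\ell=1$, $\lambda=1/2$ covers CSP. Both have worst-case order $m\kappa^2$.

## 4. CONCLUSION

For a fixed relaxation parameter and large $\kappa$, block ACSP has worst-case complexity of order $(p+\ell)\kappa^2$, which is smallest for about $\sqrt m$ blocks. Nested blocks reduce the factor to $O(\log^2m)$ without data-dependent coefficients, and extrapolation after every constraint reduces it to a constant. By Proposition 1.1, these sweep constants also control the superiorized iterations. For metric projections, the best constant available with fixed coefficients is exactly $\gamma_m^2$.

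These are worst-case results, and we report no numerical experiments. The lower bound on the convergence factor in Theorem 2.4 concerns the repetition of one Fejér monotone sweep. It does not cover random orders or methods that carry additional vectors from one sweep to the next.
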